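# ONE STATE SHORT, BELOW TWO FIFTHS: A CLASSICAL MEMORY CERTIFICATE FOR EVERY WORD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a homogeneous hidden Markov model has too few states to print a given word with certainty. How likely can that word still be? Vieira and Budroni conjectured that its probability is always below $1/e$, whatever the word and the number of states. We prove a universal bound of $2/5$. We also prove the conjectured bound for every word whose deterministic generation needs at least $3/2$ times the available states, which settles the two-state case. Both statements follow from explicit convex inequalities between the probability of the word and the probabilities of its lexicographic predecessors and successors. The inequalities give total-variation floors at every state budget without any search over models. Their coefficients are optimal in ranges that we specify. Quantum memory obeys no such bound: in dimension $d$, the least probability of failing to print $0^d1$ is $\Theta(1/d)$. For the remaining classical cases we do not reach $1/e$, and the best universal constant lies in $[1/e,\,2/5)$.

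## 1 INTRODUCTION

How can one exclude every classical generator with $d$ states when $d$ is large? Anonymous (2027) handles $d=2$ by covering the possible coefficients of a shared recurrence, and leaves open the problem of obtaining useful margins at larger budgets. Covers and optimization hierarchies become more expensive as $d$ grows. A certificate for all budgets needs a constraint whose strength does not decay with $d$.

Vieira & Budroni (2022) proposed such a constraint. The *deterministic complexity* $\mathrm{DC}(w)$ of a word $w$ is the least number of states that prints $w$ with probability one. After a numerical survey of binary words of length at most ten, they conjectured that a classical machine with fewer than $\mathrm{DC}(w)$ states prints $w$ with probability below $1/e$. Their numerics also suggested that quantum instruments one dimension short can approach probability one on the words $0^d1$.

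We prove that the classical probability is below $2/5$ for all words and all $d<\mathrm{DC}(w)$. It is below $1/e$ when $\mathrm{DC}(w)\ge 3d/2$. We then prove the quantum prediction and determine its order of convergence. For every $d$, this gives a $d$-dimensional quantum law on $d+1$ bits at total-variation distance at least $3/5-O(1/d)$ from all $d$-state classical laws.

The method orders the outputs lexicographically. Each pair of a hidden state and a position in $w$ then becomes an interval of quantiles. One state cannot cover the same quantile at two of the first $\mathrm{DC}(w)$ positions, so a shortage of states forces gaps. A quadratic potential measures how much probability is lost in passing these gaps. No property of $w$ is used beyond its deterministic complexity.

The $1/e$ conjecture remains open here when $\mathrm{DC}(w)<3d/2$. Section 4 identifies an obstacle to closing it by our argument.

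## 2 WORDS AND THE MEMORY COMPARISON

Fix a finite, totally ordered alphabet. A *$d$-state machine* is a homogeneous edge-emitting hidden Markov model. It assigns to $w=w_1\cdots w_L$ the prefix probability

$$P(w)=\pi T_{w_1}\cdots T_{w_L}\mathbf 1,\qquad T_c\ge0,\qquad \Big(\sum_c T_c\Big)\mathbf 1=\mathbf 1. \tag{1}$$

The matrices are $d\times d$, and $\pi$ is any initial distribution. We do not assume stationarity, irreducibility or unifilarity.

A *$d$-dimensional instrument* replaces the matrices by completely positive maps on $d\times d$ matrices whose sum preserves trace. The same maps act at every step. Machines are the instruments that act diagonally in a fixed basis.

Write $w^{(t)}=w_{t+1}\cdots w_L$ for $0\le t<L$. A family of words is *prefix-free* if no member is a prefix of another.

**Proposition 1 (suffixes and a trace bound).** $\mathrm{DC}(w)$ is the largest $m\le L$ for which $w^{(0)},\dots,w^{(m-1)}$ are prefix-free. Every $d$-dimensional instrument, and hence every $d$-state machine, satisfies $P(w)\le d/\mathrm{DC}(w)$.

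*Proof.* Let $m$ be that largest integer. If $m=L$, a chain of $L$ states prints $w$. Otherwise $w^{(m)}$ is a prefix of some $w^{(t)}$ with $t<m$. A chain of states $0,\dots,m-1$ whose last state returns to state $t$ then prints $w$. Thus $\mathrm{DC}(w)\le m$.

For an instrument, let $E_t\ge0$ be the effect of the event that the output begins with $w^{(t)}$. These events are disjoint for $t<m$, so $\sum_{t<m}E_t\le I$. The subnormalized memory state $\rho_t$ after the prefix $w_1\cdots w_t$ satisfies $\operatorname{tr}(\rho_tE_t)=P(w)$. Therefore $\operatorname{tr}E_t\ge P(w)$, and $mP(w)\le d$. Taking $P(w)=1$ gives $\mathrm{DC}(w)\ge m$. ∎

In particular, $\mathrm{DC}(0^{L-1}1)=L$. When $\mathrm{DC}(w)=d+1$, the trace bound tends to one with $d$. Our certificate must therefore use more of the classical structure.

## 3 A CERTIFICATE FROM UNCOVERED QUANTILES

Compare the first $L$ output letters with $w$ in lexicographic order. Let $A$, $U$ and $B$ be the probabilities that they precede $w$, equal $w$ and follow $w$. Thus $U=P(w)$ and $A+U+B=1$.

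**Theorem 2 (inequalities for every word).** Let $m=\mathrm{DC}(w)>d$ and $k=\lceil d/(m-d)\rceil$. Every $d$-state machine satisfies

$$\frac{k+1}{k}\,U^2\le 2AB \tag{2}$$

and

$$U^2+\frac{U^3}{3}\le 2AB. \tag{3}$$

Consequently:

1. $P(w)<2/5$.
2. If $m\ge 3d/2$, then $P(w)\le 1/(1+\sqrt3)<1/e$. This includes every word with $\mathrm{DC}(w)>d$ when $d\le2$.

The consequences follow from $2AB\le(1-U)^2/2$. For the first, $U^2+U^3/3-(1-U)^2/2$ is increasing on $[0,1]$ and positive at $2/5$. For the second, $k\le2$, so (2) gives $3U^2\le(1-U)^2$. Finally, $1+\sqrt3>2.73>e$.

### 3.1 EACH STATE COVERS A QUANTILE AT MOST ONCE

For a state $s$ and a time $0\le t<m$, start the machine in $s$ and compare its first $L-t$ letters with $w^{(t)}$. Let $x$ and $y$ be the probabilities that they precede and follow $w^{(t)}$. Put $z_t(s)=(x,y)$, and define

$$Z_t=\{z_t(s):1\le s\le d\}\cup\{(1,0),(0,1)\}.$$

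To a point $z=(x,y)$ attach the open interval $J(z)=(x,\,1-y)$. The length of $J(z_t(s))$ is the probability of printing $w^{(t)}$ from $s$. The two corner points have empty intervals.

**Proposition 3 (mixing and exclusion).**

1. $(A,B)\in\operatorname{conv}Z_0$, and $Z_t\subseteq\operatorname{conv}Z_{t'}$ whenever $t\le t'<m$.
2. For each fixed state $s$, the intervals $J(z_t(s))$, $0\le t<m$, are pairwise disjoint.

Hence, for each $\kappa\in(0,1)$, there are at least $m-d$ times $t<m$ at which no interval $J(z)$, $z\in Z_t$, contains $\kappa$.

*Proof.* The point $(A,B)$ is the $\pi$-average of the points $z_0(s)$. To decompose $z_t(s)$, condition on the first letter and the next state $s'$. A letter below $w_{t+1}$ contributes $(1,0)$, and a letter above it contributes $(0,1)$. The letter $w_{t+1}$ contributes $z_{t+1}(s')$. Iteration proves the first claim.

By Proposition 1, any two of the suffixes differ at a common position. Suppose $w^{(t)}$ has the smaller letter at the first such position. An output that precedes or begins with $w^{(t)}$ then precedes $w^{(t')}$. So the right endpoint of $J(z_t(s))$ is at most the left endpoint of $J(z_{t'}(s))$. Each of the $d$ states therefore covers $\kappa$ at no more than one time. ∎

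A first consequence is $U\le1/2$. If $U>1/2$, mixing supplies an interval longer than $1/2$ at every time, and every such interval contains $\kappa=1/2$. To improve on this, we use many quantiles together.

### 3.2 A POTENTIAL WITH TWO RUNNING RECORDS

Put

$$Q(x,y)=(1-x)^2+(1-y)^2-1=(1-x-y)^2-2xy,$$

so that $Q(A,B)=U^2-2AB$. This function strictly decreases in each coordinate on $[0,1]^2$. For *records* $a,b\ge0$, define

$$\begin{aligned}\Phi_{a,b}(x,y)&=Q(x,y)-(x-a)^2-(y-b)^2\\&=1-a^2-b^2-2(1-a)x-2(1-b)y.\end{aligned} \tag{4}$$

We call $(a,\,1-b)$ the *record interval*. While it is nonempty, $\Phi_{a,b}$ is affine and strictly decreasing in both $x$ and $y$. Also $\Phi_{a,b}\le Q$, with equality at $(a,b)$.

We will select points one after another, raising a record whenever the selected point exceeds it. If $x>a$, the first line of (4) gives the gain

$$\Phi_{x,b}(x,y)=\Phi_{a,b}(x,y)+(x-a)^2. \tag{5}$$

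If this update empties the record interval, then $0\le1-x\le b$, and the second line gives

$$\Phi_{x,b}(x,y)=(1-x)^2-b^2-2(1-b)y\le0. \tag{6}$$

The same statements hold with the coordinates exchanged. Thus each update increases the potential, yet the potential is nonpositive once the record interval is empty.

### 3.3 COVERING THE INITIAL INTERVAL WITH GAPS

*Proof of (2).* The function $\sqrt{AB}$ is concave, so the inequality is preserved under mixtures. We may therefore assume that the machine starts in a single state. We may also assume $U>0$. Let $I=(A,\,1-B)$, an interval of length $U$.

Call a point $(x,y)$ *admissible* if $x\le A$ or $y\le B$. Its interval meets $I$ in an initial or a final segment, possibly empty. Hence

$$G_t=I\setminus\bigcup\{J(z):z\in Z_t\text{ admissible}\}$$

is an interval, possibly empty. The starting state shows that $G_0=\varnothing$. By Proposition 3, each point of $I$ belongs to at least $m-d$ of the intervals $G_1,\dots,G_{m-1}$.

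We extract a small subcover. The endpoints of the $G_t$ divide $I$ into finitely many cells, each a point or an open interval. Mark the leftmost cell not yet covered. Among the $G_t$ containing it, select one that extends furthest to the right, and repeat. No $G_t$ contains two marked cells, while each marked cell lies in at least $m-d$ of them. The number of selected intervals is therefore at most

$$\Big\lfloor\frac{m-1}{m-d}\Big\rfloor=\Big\lceil\frac d{m-d}\Big\rceil=k.$$

Start with the current point and the records both equal to $(A,B)$. The potential at the current point is then $Q(A,B)$. Visit the selected times in increasing order. At time $t$, replace the current point by a maximizer $z=(x,y)$ of $\Phi_{a,b}$ on $Z_t$. Then replace $a$ by $\max(a,x)$ and $b$ by $\max(b,y)$. Stop as soon as the record interval is empty.

This procedure has three properties.

- *The potential never decreases.* The previous point lies in $\operatorname{conv}Z_t$ and $\Phi_{a,b}$ is affine, so the selection does not lower it. By (5), the update does not lower it either.
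- *At most one record changes in a step.* The previous point is coordinatewise at most $(a,b)$, so $\Phi_{a,b}(z)\ge\Phi_{a,b}(a,b)$. This excludes $x>a$ and $y>b$ together.
- *Every selected point is admissible.* We have $Q(z)\ge\Phi_{a,b}(z)\ge Q(A,B)$. This excludes $x>A$ and $y>B$ together.

After the step at time $t$, the record interval lies in $J(z)$, which is disjoint from $G_t$. The record interval also stays inside $I$. Since the selected gaps cover $I$, it becomes empty within $k$ steps.

Let $\Delta_1,\dots,\Delta_r$, with $r\le k$, be the record increments. Their sum is at least $U$. Equations (5) and (6), followed by Cauchy–Schwarz, give

$$0\ \ge\ Q(A,B)+\sum_i\Delta_i^2\ \ge\ U^2-2AB+\frac{U^2}{k}.\qquad∎$$

*Proof sketch for (3).* When $k$ is large, the increments can be small and their squares contribute little. However, each gap occurs at a fixed time and constrains every state at that time. At a gap near one end of the record interval, a selected point either makes a small increment or crosses almost the whole interval. The second outcome earns a large gain in (5). Tilting the selection rule transfers part of that gain to the first outcome. The transferred amounts total $g^3/3$ for a record interval of length $g$. Appendix A gives the complete proof.

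### 3.4 FLOORS FOR AN ARBITRARY TARGET

Let $p$ be any law on words of length $n$. Fix a context $u$ and a word $w$ with $|u|+|w|\le n$. Let $A_p,U_p,B_p$ be the probabilities under $p$ of beginning with $u$ and then preceding, matching or following $w$.

**Corollary 4 (error floor at every budget).** Suppose $\mathrm{DC}(w)>d$. With $k$ as in Theorem 2, put $\sigma=\sqrt{k/(2k+2)}$. For every $\lambda>0$ and every mixture $q$ of $d$-state machine laws,

$$\mathrm{TV}(p,q)\ \ge\ \frac{U_p-\sigma\lambda A_p-\sigma B_p/\lambda}{1+\sigma\max(\lambda,1/\lambda)}. \tag{7}$$

For the empty context, we also have $\mathrm{TV}(p,q)>U_p-2/5$.

*Proof.* Conditioning on $u$ changes only a machine's initial distribution, and (2) is homogeneous. So each machine satisfies $U\le2\sigma\sqrt{AB}\le\sigma(\lambda A+B/\lambda)$. This linear inequality passes to mixtures. Its test function has range of length at most the denominator in (7), which proves that bound. The last assertion follows from Theorem 2. ∎

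The floor uses three probabilities of the target and the integer $\mathrm{DC}(w)$. It remains valid if the classical generator is given a persistent mixture selector for free.

## 4 WHAT THE CERTIFICATE RETAINS AND MISSES

### 4.1 THE COEFFICIENTS ARE OPTIMAL

**Proposition 5 (sharpness).** If $m-d$ divides $d$, the coefficient $(k+1)/k$ in (2) cannot be increased for the word $0^{m-1}1$. The coefficient $1/3$ in (3) cannot be increased uniformly in $d$. No universal bound on $P(w)$ for $\mathrm{DC}(w)>d$ is smaller than $1/e$.

*Proof.* We use the multicyclic machines of Budroni et al. (2021). Put $\ell=m-d$, so $d=k\ell$. Arrange the states in $k$ consecutive cycles of length $\ell$. At the end of a cycle, repeat it with probability $q$ and otherwise advance. Every step prints $0$ until the exit from the last cycle, which prints $1$.

The first $1$ occurs at step $d+\ell G$, where

$$\Pr(G=j)=\binom{k+j-1}{j}q^j(1-q)^k.$$

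With the order $0<1$, we have $B=\Pr(G=0)$, $U=\Pr(G=1)$ and $A=\Pr(G\ge2)$. As $q\to0$, the ratio $2AB/U^2$ tends to $(k+1)/k$.

Next take $\ell=1$, $q=\lambda/d$ and $d\to\infty$. Then $G$ converges to a Poisson variable of mean $\lambda$. For that limit, $2AB=U^2+U^3/3+O(U^4)$ as $\lambda\to0$. At $\lambda=1$, it has $U=1/e$. ∎

### 4.2 UNCOVERED QUANTILES ALONE DO NOT GIVE 1/e

The proof of (3) uses only the mixing property and the existence of an uncovered time for each quantile. These two facts permit a value above $1/e$.

**Proposition 6 (a limit of the relaxation).** There are finite subsets $Z_0,\dots,Z_n$ of the triangle $\{x,y\ge0,\ x+y\le1\}$, each containing $(1,0)$ and $(0,1)$, such that:

- $Z_t\subseteq\operatorname{conv}Z_{t+1}$ for all $t<n$;
- every $\kappa\in(0,1)$ is uncovered at some time;
- $Z_0$ contains a point whose interval is longer than $0.38$.

*Proof.* Take a fine partition $1/3=b_0<\dots<b_n=3/4$. Put $z_n=(0,3/4)$ and define, backwards,

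$$z_j=\frac{b_j}{b_{j+1}}\,z_{j+1}+\Big(1-\frac{b_j}{b_{j+1}}\Big)(1-b_j,\,0).$$

The second coordinate of $z_j$ is $b_j$. Besides the corners, let $Z_0$ contain $z_0$, and let $Z_j$ contain $z_j$ and $(1-b_{j-1},0)$ for $j\ge1$. The convex hulls are nested.

The lengths $u_j$ of $J(z_j)$ satisfy $u_j/b_j=u_{j+1}/b_{j+1}+1-b_j/b_{j+1}$. As the mesh shrinks, $u_0$ tends to $\frac13\big(\frac13+\ln\frac94\big)>0.381$. Time $j\ge1$ leaves $[1-b_j,\,1-b_{j-1}]$ uncovered, and these intervals fill $[1/4,2/3]$. Time zero covers only $(2/3-u_0,\,2/3)$, which lies inside $[1/4,2/3]$. ∎

These sets are not claimed to come from a machine, so they are not a counterexample to the conjecture. They show that a proof of $1/e$ needs further information, such as the positions at which outputs first depart from $w$.

### 4.3 A DIFFERENT BOUND GOVERNS LONG CLOCKS

Inequality (2) stops improving once $\mathrm{DC}(w)\ge2d$. For the *clock word* $0^{L-1}1$, a separate argument gives the correct decay.

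**Proposition 7 (long clocks).** Let $r=L/d>1$. Every $d$-state machine satisfies

$$P(0^{L-1}1)\le\frac1r\Big(1-\frac1r\Big)^{r-1}. \tag{8}$$

The bound is attained whenever $d$ divides $L$. The optimum is $(1+o(1))\,d/(eL)$ as $L/d\to\infty$, uniformly in $d$.

*Proof sketch.* Conditioned on success, some state is visited at least $r$ times on average. Its number of returns is geometric. For fixed excursion lengths, at most one number of returns gives total length $L$. Jensen's inequality then yields (8). Appendix C has the details.

For $d=2$ and $L=4,6,8$, the exact values are $1/4$, $4/27$ and $27/256$. They can replace the corresponding padded grid constants used by Anonymous (2027).

## 5 QUANTUM MEMORY OBEYS NO SUCH BOUND

**Theorem 8 (quantum failure has order $1/d$).** For every $d\ge1$, there is a $d$-dimensional instrument with one real Kraus operator per output such that

$$P(0^d1)=1-\eta_d,\qquad \eta_d=\frac{\big(1+\frac1{d+1}\big)^{2d+2}-1}{2d+3}<\frac{e^2-1}{2d+3}. \tag{9}$$

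Every $d$-dimensional instrument has $P(0^d1)\le1-1/(d+1)$.

*Proof sketch.* The upper bound is Proposition 1. For the construction, the memory is a $d$-dimensional space of rational functions with a common denominator. The Taylor coefficients of the initial function are the amplitudes for the time of the first $1$. A denominator with linearly decreasing coefficients makes this space nearly contain the monomial $z^d$. Appendix B gives the instrument and computes its success probability.

By Corollary 4, the law of this instrument on $d+1$ bits has total-variation distance greater than $3/5-\eta_d$ from every mixture of $d$-state machine laws. The certified margin thus tends to a positive constant as the state budget grows.

The quadratic inequality also detects behavior that a bound on $U$ alone misses. For $w=001$, every two-state machine has $3U^2\le4AB$. Appendix B gives a qubit with

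$$U=\frac{63}{320},\qquad A=\frac1{64},\qquad B=\frac{63}{80},\qquad \frac{U^2}{AB}=\frac{63}{20}.$$

This value of $U$ is classically attainable, but the three probabilities together are not. Within the same qubit family, $U^2/(AB)$ is unbounded.

## 6 RELATION TO PRIOR WORK

Vieira & Budroni (2022) introduced deterministic complexity and the $1/e$ conjecture. Their description of deterministic machines by a tail and a cycle, which builds on Spee et al. (2020), underlies Proposition 1. They also made the stronger conjecture that clock words are extremal and that enhanced multicyclic machines are optimal for them. Proposition 7 confirms that optimality for clock words when $d$ divides $L$. Their evidence that quantum instruments approach probability one is numerical. Theorem 8 proves this with a different instrument.

Earlier certified word bounds treat particular words and dimensions. Budroni et al. (2021) use parameter grids for two-state clocks. Weilenmann et al. (2023) and Vieira et al. (2024) use convex hierarchies. Anonymous (2027) bounds the distance from an arbitrary finite binary target to the two-state class. Theorem 2 and Corollary 4 apply in every dimension, although a dedicated two-state computation can give a stronger floor on a particular target.

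Two related results hold in all dimensions and concern first hitting times. Norris et al. (2014) bound the probability of a hitting time $t$ in an $n$-state chain by $n/t$. The trace argument in Proposition 1 is an analogue of their summation over times. Proposition 7 identifies the asymptotically optimal constant in their bound, attained by the cycle that they credit to Kozma and Zeitouni. Olamaei et al. (2026) prove a classical variance bound for the first tick. We know of no earlier published bound, uniform over words and dimensions, that stays below one.

Several tools are standard. Potentials that are affine in a martingale, with coefficients depending on its running maximum, go back to Azéma & Yor (1979). The subcover in Section 3.3 is the usual greedy argument for intervals. The quantum memory is a finite-dimensional model space for the backward shift (Garcia et al., 2016).

## 7 DISCUSSION

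Removing one state from a minimal deterministic generator costs every classical replacement more than three fifths of its success probability, for any word. For clock words, a quantum replacement loses only $\Theta(1/d)$. Classical memory can therefore be certified with a margin that does not vanish as the budget grows.

The comparison concerns the persistent states of a homogeneous generator. An external clock would let one state print any word. The quantum dimension grows with the classical budget, and we claim no advantage in running time or tolerance to a fixed noise rate per step.

The main remaining question is whether the universal constant equals $1/e$. Any counterexample must have $d\ge3$, $d<\mathrm{DC}(w)<3d/2$ and success probability below $2/5$.

## A PROOF OF THE CUBIC INEQUALITY

We prove (3) by contradiction. Put $W(g)=\max(g,0)^3/3$, and suppose that $Q(A,B)+W(U)>0$. This forces $U>0$.

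### A.1 INITIAL RECORDS AND INVARIANTS

For records $a,b$, write $g=1-a-b$. The function $Q(a,b)+W(g)$ is continuous and decreasing in both records. Starting at $(A,B)$, increase both coordinates by the same amount. On reaching $a+b=1$, the function would equal $-2ab<0$. We can therefore stop earlier, at records $a>A$ and $b>B$ with $g>0$ and $Q(a,b)+W(g)=0$.

At these records, $g^2\le2ab\le(1-g)^2/2$. Hence

$$1-2g-g^2\ge0,\qquad g<\tfrac12. \tag{A.1}$$

Take $(A,B)$ as the current point $z^\circ$. Since $\Phi_{a,b}$ strictly decreases in both coordinates, the following hold initially:

$$\Phi_{a,b}(a,b)\le-W(g), \tag{A.2}$$

$$g>0,\qquad z^\circ\le(a,b)\text{ coordinatewise},\qquad \Phi_{a,b}(z^\circ)>-W(g). \tag{A.3}$$

The records will only increase. This preserves (A.1) and (A.2) while $g>0$. We show that (A.3) can be preserved while any uncovered quantile is removed from the record interval.

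### A.2 REMOVING ONE QUANTILE

Suppose $z^\circ\in\operatorname{conv}Z_t$, and let $\kappa\in(a,\,1-b)$ be uncovered at time $t$. Every $(x,y)\in Z_t$ then satisfies $x\ge\kappa$ or $y\ge1-\kappa$.

Put $\delta=\kappa-a$. By symmetry between the coordinates, assume $0<\delta\le g/2$. Define

$$\alpha=\max\{0,\ g^2-g\delta+\delta^2/3-\delta\}.$$

Choose $z=(x,y)\in Z_t$ maximizing the affine function $\Phi_{a,b}(x,y)-\alpha(x-a)$. The first coordinate of $z^\circ$ is at most $a$, so (A.3) gives

$$\Phi_{a,b}(z)>-W(g)+\alpha(x-a). \tag{A.4}$$

If both $x\ge a$ and $y\ge b$, then $\Phi_{a,b}(z)\le\Phi_{a,b}(a,b)\le-W(g)$, contradicting (A.4). There are therefore two cases.

**Case 1: $x\ge\kappa$ and $y<b$.** Raise $a$ to $x$, and put $\Delta=x-a\ge\delta$. By (5) and (A.4), the new potential exceeds $-W(g)+\alpha\Delta+\Delta^2$. We claim that

$$\Delta^2+\alpha\Delta\ \ge\ W(g)-W(g-\Delta). \tag{A.5}$$

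For $\Delta\ge g$, this follows from $g^2\ge g^3/3$. For $\delta\le\Delta\le g$, it is equivalent to

$$\alpha\ge g^2-g\Delta+\Delta^2/3-\Delta.$$

The right side decreases in $\Delta$ on $[0,g]$, and the inequality holds at $\Delta=\delta$ by the definition of $\alpha$.

**Case 2: $y\ge1-\kappa$ and $x<a$.** Raise $b$ to $y$, and put $\Delta=y-b\ge g-\delta$. Since $a-x\le a\le1-g$, the new potential exceeds $-W(g)-\alpha(1-g)+\Delta^2$. We claim that

$$\Delta^2+W(g-\Delta)-W(g)\ \ge\ \alpha(1-g). \tag{A.6}$$

The left side increases for $\Delta\ge g/2$, so it suffices to take $\Delta=g-\delta$. If $\alpha=0$, use $(g-\delta)^2\ge g^2/4\ge g^3/3$. If $\alpha>0$, the left side minus the right side equals

$$\frac{2g^3}{3}+(1-2g-g^2)\,\delta+\frac{2+g}{3}\,\delta^2+\frac{\delta^3}{3},$$

which is positive by (A.1).

In both cases the new potential exceeds $-W(g-\Delta)$, and $g-\Delta$ is the new value of $g$. If that value were nonpositive, the potential would be positive, contrary to (6). Thus (A.3) holds with $z$ as the current point, and the new record interval excludes $\kappa$.

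### A.3 FINITELY MANY QUANTILES SUFFICE

Form a finite grid from the initial values of $a$ and $1-b$, together with all numbers $x$ and $1-y$ for $(x,y)\in Z_0\cup\dots\cup Z_{m-1}$. By Proposition 3, each midpoint between consecutive grid values is uncovered at some time. Assign one such time to each midpoint.

Process the midpoints in nondecreasing order of their times. Skip a midpoint if it is already outside the record interval, and otherwise apply Section A.2. Proposition 3 guarantees that the current point belongs to the required convex hull at each application.

At the end, the record interval is nonempty by (A.3). Its endpoints are grid values, yet it contains no midpoint between consecutive grid values. This is impossible, and (3) follows. ∎

## B THE QUANTUM INSTRUMENTS

### B.1 AN INSTRUMENT FROM A POLYNOMIAL

Let $q$ be a real polynomial of degree $d$ with no zero in the closed unit disk. Consider the $d$-dimensional real space

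$$\mathcal K=\{p/q:\ p\text{ a real polynomial},\ \deg p<d\}.$$

Give it the inner product $\langle f,h\rangle=\sum_{j\ge0}f_jh_j$ of Taylor coefficients. Fix a unit vector $\xi\in\mathcal K$, and define

$$K_0f=\frac{f-f(0)}{z},\qquad K_1f=f(0)\,\xi.$$

The polynomial $p-f(0)q$ vanishes at zero and has degree at most $d$, so $K_0$ preserves $\mathcal K$. Moreover,

$$\|K_0f\|^2+\|K_1f\|^2=\|f\|^2.$$

In an orthonormal basis, $K_0$ and $K_1$ are therefore real Kraus operators of a $d$-dimensional instrument. With initial vector $f/\|f\|$,

$$P(0^j1)=f_j^2/\|f\|^2. \tag{B.1}$$

### B.2 PROOF OF THEOREM 8

Put $L=d+1$, and choose

$$q(z)=\sum_{j=0}^{d}(L-j)z^j,\qquad q^*(z)=z^dq(1/z).$$

We have $(1-z)q(z)=L-z-z^2-\dots-z^L$. In the closed unit disk this vanishes only at $z=1$, and $q(1)>0$. Hence $q$ is an allowed denominator.

The function $\Theta=q^*/q$ has modulus one on the unit circle. Multiplying its numerator and denominator by $(1-z)^2$ gives

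$$\Theta(z)=\frac{1-(L+1)z^L+Lz^{L+1}}{L-(L+1)z+z^{L+1}}.$$

Its first $L$ Taylor coefficients thus agree with those of $1/(L-(L+1)z)$:

$$\theta_j=\frac1L\Big(1+\frac1L\Big)^j\quad(0\le j\le d),\qquad \sum_{j=0}^d\theta_j^2=\frac{(1+1/L)^{2L}-1}{2L+1}=\eta_d.$$

Here $\eta_1=13/16$, and $\eta_d<(e^2-1)/7<1$ for $d\ge2$.

Define

$$R(z)=\sum_{j=0}^d\theta_jz^{d-j},\qquad f(z)=z^d-\Theta(z)R(z)=\frac{p(z)}{q(z)},$$

where $p=z^dq-q^*R$ has degree at most $2d$. Reversing its coefficients gives

$$z^{2d}p(1/z)=q^*(z)-q(z)\sum_{j=0}^d\theta_jz^j.$$

The right side is divisible by $z^{d+1}$, because $q^*=q\Theta$. Thus $\deg p<d$, and $f\in\mathcal K$.

The coefficient of $z^d$ in $\Theta R$ is $\eta_d$, so $f_d=1-\eta_d$. Parseval's identity and $|\Theta|=1$ on the circle give $\|\Theta R\|^2=\|R\|^2=\eta_d$. Therefore

$$\|f\|^2=1-2\eta_d+\eta_d=1-\eta_d.$$

Equation (B.1) now gives $P(0^d1)=1-\eta_d$. The inequality in (9) follows from $(1+1/L)^L<e$. ∎

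### B.3 THE QUBIT EXAMPLE

For $0<r<1$, take $q(z)=1-rz+r^2z^2$, whose zeros have modulus $1/r$. Use the initial function

$$f(z)=\frac z{q(z)}=\frac{z+rz^2}{1+r^3z^3}=z+rz^2-r^3z^4-r^4z^5+\cdots.$$

Its squared norm is $(1+r^2)/(1-r^6)$. For $w=001$, equation (B.1) gives

$$B=\frac{1-r^6}{1+r^2},\qquad U=r^2B,\qquad A=r^6,\qquad \frac{U^2}{AB}=\frac{1-r^6}{r^2(1+r^2)}.$$

The ratio is unbounded as $r\to0$. Taking $r=1/2$ gives the values in Section 5.

## C PROOF OF THE LONG-CLOCK BOUND

Run the machine until it first prints $1$. Let $S$ be the event that this happens at step $L$, and assume $\Pr(S)>0$. Let $N_s$ count the steps taken from state $s$, including the last step.

On $S$ we have $\sum_sN_s=L$. Some state therefore has $\mathbb E[N_s\mid S]\ge r$. Fix that state and write $N=N_s$. Let $q$ be the probability of returning from $s$ to $s$ while printing only zeros. Since $r>1$, some successful run both returns to $s$ and eventually stops. Hence $0<q<1$.

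Condition on visiting $s$. By the strong Markov property, the run can be generated from the following independent ingredients:

- the number $Y_0$ of steps before the first visit;
- a visit count $N$ with $\Pr(N=n)=q^{n-1}(1-q)$ for $n\ge1$;
- identically distributed return lengths $Y_1,Y_2,\ldots\ge1$;
- the length $Y_*$, possibly infinite, from the last visit through the final step.

Put $c_n=\Pr(Y_0+Y_1+\dots+Y_{n-1}+Y_*=L)$. These events are disjoint as $n$ varies, so $\sum_nc_n\le1$. Also $\Pr(S,\,N=n)\le c_nq^{n-1}(1-q)$. Consequently,

$$\sum_{n\ge1}\Pr(S,\,N=n)\,\frac{q^{1-n}}{1-q}\le1. \tag{C.1}$$

Let $\beta=\Pr(N\ge1\mid S)$ and $\nu=\mathbb E[N\mid S,\,N\ge1]$. Then $\beta\nu\ge r$, and in particular $\nu\ge r$. The function $n\mapsto q^{1-n}$ is convex, so (C.1) and Jensen's inequality give

$$\Pr(S)\le\frac{q^{\nu-1}(1-q)}{\beta}\le\frac1{\beta\nu}\Big(1-\frac1\nu\Big)^{\nu-1}\le\frac1r\Big(1-\frac1r\Big)^{r-1}.$$

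The middle step maximizes over $q$. The last uses the fact that $(1-1/\nu)^{\nu-1}$ decreases for $\nu>1$. This proves (8).

For the lower bound, put $n=\lceil L/d\rceil$. Use a cycle of $d$ states with one designated state that prints $1$ with probability $1/n$. All other steps print $0$. Choose the starting position so that step $L$ is the $n$th step taken from the designated state. The success probability is

$$\frac1n\Big(1-\frac1n\Big)^{n-1}.$$

This equals the right side of (8) when $d$ divides $L$. As $r\to\infty$, both expressions are asymptotic to $1/(er)$. ∎
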